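# Quasi-optimization and quasi-variational inequalities under tangential reproducibility: a complexity dichotomy and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reproducibility of the constraint map, global or local, is a sufficient condition for reducing a quasi-variational inequality to variational inequalities. We prove that a first-order form of it, which we call tangential reproducibility, is necessary and sufficient for efficient computation. Fix a continuous constraint map $K$ whose values are convex bodies and which either is a contraction or has a convex graph, and impose it on each of $N$ blocks of variables. If $K$ is tangentially reproducible, the first-order conditions of every smooth quasi-optimization problem can be solved to accuracy $\varepsilon$ with $O(N/\varepsilon^2)$ gradient evaluations. For every other $K$, the problem is PPAD-hard and requires $2^{N^{c}}$ evaluations for some $c>0$, already at a fixed accuracy and for strongly convex objectives. As applications, we obtain dichotomies for monotone quasi-variational inequalities and for potential games with coupled constraints.

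## 1 Introduction

A quasi-variational inequality (QVI) is a variational inequality (VI) whose constraint set $K(x)$ moves with the unknown $x$. When the operator is a gradient, it is the optimality condition of a quasi-optimization problem, in which one seeks a point $x$ minimizing a function over its own constraint set $K(x)$. In finite dimension, solutions exist under continuity, convexity and compactness assumptions [8]. Computing them is much less well understood.

Two kinds of assumptions are known to help. The first is quantitative: Nesterov and Scrimali [16] solve strongly monotone problems when $K$ moves slowly compared with the conditioning of the operator. The second is structural and concerns $K$ alone. Rosen [17] obtained equilibria of games with a shared convex constraint from a single VI. Aussel and Sagratella [5] introduced reproducible maps, for which the QVI splits into VIs. Aussel and Chaipunya [4] then localized this notion in order to study local solutions, quasi-optimization and leader-follower games.

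In the opposite direction, general QVIs are PPAD-complete [14]. Bernasconi, Castiglioni, Celli and Farina [7] proved that hardness persists for monotone operators and linear constraints. Their constraint map is built for the reduction, so the result does not tell whether a given map is difficult. To our knowledge, it was not known whether some form of reproducibility is needed for tractability, or whether quite different structures could serve as well.

We answer this question for two basic classes of constraint maps whose values have nonempty interior: contractions and maps with a convex graph. As in Schaefer's classification of satisfiability problems [18], the constraint is fixed and the number $N$ of blocks on which it is imposed grows. The blocks interact only through the objective. The deciding property is that *at each fixed point $x$ of $K$, every direction allowed by $K(x)$ is tangent to the fixed point set*. Locally reproducible maps have this property. When it holds, a number of gradient steps linear in $N$ suffices, even if neither the objective nor the fixed point set is convex. When it fails at a single point, the problem is PPAD-hard for strongly convex objectives, and it also satisfies an unconditional oracle lower bound. This is so however small the Lipschitz constant of $K$ may be.

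The proof of hardness starts from a point at which the boundary of the fixed point set is flat while $K$ allows a motion across it. Pressing against the boundary there moves the solution sideways by a fixed amount. The pressure can be turned on and off by an arbitrarily small change of the objective. This gives a switch that exerts almost no force on its input, and such switches can be connected in arbitrary circuits without destroying convexity.

Section 2 fixes the notation and states the results we borrow. Section 3 introduces tangential reproducibility and describes how it can fail. The dichotomy is proved in Section 4. Section 5 applies it to monotone QVIs, potential games and leader-follower games.

## 2 Preliminaries and notations

Norms are Euclidean unless otherwise indicated. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\operatorname{haus}$ for the Hausdorff distance. For a closed set $A$ and $x\in A$, the contingent cone $\mathcal T(A;x)$ is the closed cone of all limits of $(x_k-x)/s_k$ with $x_k\in A$ and $s_k\downarrow0$. For convex $A$, the normal cone is denoted by $\mathcal N(A;x)$.

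We use two elementary facts. If $x$ is a nearest point of $A$ to $z$, then
$$\langle z-x,e\rangle\le0\qquad\forall e\in\mathcal T(A;x).\tag{1}$$
If $A,A'$ are compact and convex, a comparison of support functions gives
$$\bar B(y,r)\subset A,\quad \operatorname{haus}(A,A')\le s\le r\quad\Longrightarrow\quad \bar B(y,r-s)\subset A'.\tag{2}$$

Throughout the paper, $C\subset\mathbb R^d$ is a compact convex set of diameter $D$. The map $K:C\rightrightarrows C$ is Hausdorff continuous, and its values are compact and convex with nonempty interior. Its fixed point set
$$P:=FP(K)=\{x\in C:x\in K(x)\}$$
is compact, and it is nonempty by Kakutani's theorem. We say that **(H)** holds if one of the following conditions is satisfied:

- **(H1)** there is $\alpha\in[0,1[$ such that $\operatorname{haus}(K(x),K(x'))\le\alpha\|x-x'\|$ for all $x,x'\in C$;
- **(H2)** the graph of $K$ is convex.

For $x=(x_1,\dots,x_N)\in C^N$, put $K^N(x):=K(x_1)\times\dots\times K(x_N)$. Given $T=(T_1,\dots,T_N):C^N\to(\mathbb R^d)^N$, the solution set of the Stampacchia QVI is
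$$SQVI(T,K^N):=\{x\in K^N(x):\ \langle T(x),y-x\rangle\ge0\ \ \forall y\in K^N(x)\}.$$
For a constant constraint set $Q$ we write $SVI(T,Q)$.

Following [4], $LQOpt(f,K^N)$ is the set of points $x\in K^N(x)$ that minimize $f$ locally on $K^N(x)$. For differentiable $f$ it is contained in $SQVI(\nabla f,K^N)$, and the two sets are equal when $f$ is convex.

Approximate solutions are measured by the continuous function
$$\operatorname{Res}(x,g):=\max\Big\{\operatorname{dist}(x,K(x)),\ \max_{y\in K(x)}\langle g,x-y\rangle\Big\},\qquad (x,g)\in C\times\mathbb R^d.$$
It is nonnegative, and it vanishes exactly when $x\in P$ and $-g\in\mathcal N(K(x);x)$.

**Definition 2.1.** A point $x\in C^N$ is an *$\varepsilon$-solution* for $T$ if $\operatorname{Res}(x_i,T_i(x))\le\varepsilon$ for every $i$. An $\varepsilon$-solution for a function $f$ is an $\varepsilon$-solution for $\nabla f$.

Let $\mathcal F_L^N$ be the class of differentiable functions $f$ such that, on $C^N$, the gradient is $L$-Lipschitz and $\|\nabla_if\|\le L$ for each block $i$. Let $\mathcal S^N_L\subset\mathcal F^N_L$ consist of those that are strongly convex on $C^N$ with modulus $1/L$. Since $K$ is fixed, constants, algorithms and reductions may depend on it.

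Our lower bounds rest on two known results. An instance of **Pure-Circuit** consists of finitely many nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ so that the following rules hold.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 2.1** ([10, Theorem 2.1]). *Pure-Circuit is PPAD-complete.*

Copying nodes through binary trees of PURIFY gates, we may assume that each node is an input of at most one gate.

**Theorem 2.2** ([13], and [6] for randomized algorithms). *There are $\ell\ge1$ and $\delta,c_0>0$ with the following property for all large $n$. Consider a randomized algorithm which, for every $H:[0,1]^n\to[0,1]^n$ that is $\ell$-Lipschitz for $\|\cdot\|_\infty$, returns with probability at least $2/3$ a point $z$ with $\|H(z)-z\|_\infty\le\delta$. Then it makes at least $2^{c_0n}$ evaluations of $H$ in the worst case.*

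No smoothness is assumed on $K$. We rely instead on the theory of sets of finite perimeter, where $\mathcal H^{d-1}$ denotes Hausdorff measure.

**Theorem 2.3** (De Giorgi, Federer; see [11, Sections 5.7, 5.8 and 5.11]). *Let $A\subset\mathbb R^d$ be compact with $\mathcal H^{d-1}(\operatorname{bd}A)<\infty$. There are a set $\partial^*A\subset\operatorname{bd}A$ and unit vectors $\nu(p)$, $p\in\partial^*A$, such that:*

a) *for each $p\in\partial^*A$, the indicator function of $(A-p)/r$ converges in $L^1_{loc}$, as $r\downarrow0$, to that of $\{u:\langle\nu(p),u\rangle\le0\}$;*

b) *$\int_A\nabla\zeta\,dx=\int_{\partial^*A}\zeta\,\nu\,d\mathcal H^{d-1}$ for every $\zeta\in C^1_c(\mathbb R^d)$.*

## 3 Tangentially reproducible maps

### 3.1 Definition and relation with local reproducibility

Recall from [4] that $K$ is *locally reproducible* at $x\in P$ if $x$ has a neighbourhood $U$ such that $K(z)\cap U=K(x)\cap U$ for all $z\in K(x)\cap U$. The global notion of [5] corresponds to $U=\mathbb R^d$. We keep only a first-order consequence of this property.

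**Definition 3.1.** The map $K$ is *tangentially reproducible* if
$$K(x)-x\subset\mathcal T(P;x)\qquad\forall x\in P.$$

In the language of viability theory [3], this is the tangency condition associated with the invariance of $P$ under $\dot x\in K(x)-x$.

**Proposition 3.1.** *If $K$ is locally reproducible at every point of $P$, then it is tangentially reproducible.*

*Proof.* Let $x\in P$ and let $U$ be as above. Every $z\in K(x)\cap U$ belongs to $K(z)$, so $K(x)\cap U\subset P$. As $K(x)$ is convex, $x+s(y-x)\in P$ for each $y\in K(x)$ and all small $s>0$. ∎

The next example shows that the converse fails, and that $P$ need not be convex.

**Example 3.1.** On $C=[-1,1]^2$, let
$$K(x):=\{y\in C:4y_2\le|x_1|-|y_1-x_1|\}.$$
Condition (H1) holds with $\alpha=1/2$, and $P=\{x\in C:4x_2\le|x_1|\}$. The triangle inequality gives $K(x)\subset P$, so $K$ is tangentially reproducible. It is not locally reproducible at $0$. Indeed, for small $s>0$ the point $z=(s,-s/4)$ lies in $K(0)$, while $(s,s/4)\in K(z)\setminus K(0)$. △

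**Example 3.2.** Let $A$ be a matrix with $\|A\|<1$, and consider the moving ball $K(x):=\bar B(Ax,1)$ on $C=\bar B(0,(1-\|A\|)^{-1})$. At a boundary point $x$ of $P=\{x:\|(I-A)x\|\le1\}$, the outer normal to $K(x)$ is $n=(I-A)x$, whereas the outer normal to $P$ is $(I-A)^{\top}n$. These have the same direction for every unit vector $n$ only if $A$ is a multiple of the identity. Thus $K$ is tangentially reproducible exactly in that case. △

### 3.2 Structure of the fixed point set

Tangential reproducibility might fail, a priori, only at very irregular points of $P$. The following proposition excludes this.

**Proposition 3.2.** *Assume that (H) holds and that $K$ is not tangentially reproducible. Then there are $p\in\operatorname{bd}P\cap\operatorname{int}C$, a unit vector $\nu$ and a vector $e$ such that:*

a) *$p+e\in\operatorname{int}K(p)$ and $\langle\nu,e\rangle>0$;*

b) *for every $\vartheta>0$ and all $x$ sufficiently close to $p$,*
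$$x\in P\ \Rightarrow\ \langle\nu,x-p\rangle\le\vartheta\|x-p\|,\qquad x\in\operatorname{bd}P\ \Rightarrow\ \langle\nu,x-p\rangle\ge-\vartheta\|x-p\|.$$

We first establish the regularity of $P$ needed in the proof.

**Lemma 3.1.** *Under (H), the following hold:*

a) *$\operatorname{int}P=\{x\in C:x\in\operatorname{int}K(x)\}$;*

b) *there is $\kappa>0$ such that, for all small $r>0$ and all $x\in\operatorname{bd}P$, the ball $B(x,r)$ contains a ball of radius $\kappa r$ included in $P$ and a ball of radius $\kappa r$ disjoint from $P$;*

c) *$\mathcal H^{d-1}(\operatorname{bd}P)<\infty$.*

*Proof.* By (2) and the continuity of $K$, the relation $x\in\operatorname{int}K(x)$ always implies $x\in\operatorname{int}P$.

Assume (H2), so that $P$ is convex. The centroid $b(x)$ of $K(x)$ lies in $\operatorname{int}K(x)$ and depends continuously on $x$. By Brouwer's theorem, $b$ has a fixed point $x^\circ$, and $x^\circ\in\operatorname{int}P$. Hence $P$ is a convex body, which gives b) and c). Any $x\in\operatorname{int}P$ can be written as $(1-s)q+sx^\circ$ with $q\in P$ and $s\in\,]0,1]$. Then $K(x)$ contains $(1-s)q+sK(x^\circ)$, which is a neighbourhood of $x$. This proves a).

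Assume now (H1). Let $x\in P$ with $x\notin\operatorname{int}K(x)$, and let $n(x)$ be a unit outer normal to $K(x)$ at $x$. For every $q\in P$ we have
$$\langle n(x),q-x\rangle\le\operatorname{dist}(q,K(x))\le\alpha\|q-x\|.\tag{3}$$
So $P$ misses an open cone with vertex $x$ and fixed aperture. This proves a) and provides the second ball in b).

Cover the unit sphere by finitely many balls of radius $(1-\alpha)/2$ with unit centres $n_k$. If $x,x'\in\operatorname{bd}P$ and $n(x),n(x')$ both lie in the $k$-th ball, then (3), applied at $x$ and at $x'$, yields
$$|\langle n_k,x-x'\rangle|\le\tfrac{1+\alpha}{2}\|x-x'\|.$$
These points therefore form a Lipschitz graph over a bounded subset of $n_k^\perp$, and c) follows.

It remains to find the first ball in b). By (2) and compactness, there is $\rho>0$ such that each $K(x)$ contains a ball $\bar B(y_x,2\rho)$. Fix $x\in P$ and $s\in\,]0,1[$ with $sD/(1-\alpha)\le\rho$. The map
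$$G(z):=(1-s)K(z)+sy_x$$
satisfies (H1), and $\operatorname{dist}(x,G(x))\le sD$. Consider Nadler's iteration [15], in which $z_0=x$ and $z_{k+1}$ is the projection of $z_k$ onto $G(z_k)$. It satisfies $\|z_{k+1}-z_k\|\le\alpha^ksD$. Hence it converges to a point $z\in G(z)$ with $\|z-x\|\le sD/(1-\alpha)$.

By (2), $\bar B(y_x,\rho)\subset K(z)$. Since $z\in G(z)$, convexity gives $\bar B(z,s\rho)\subset K(z)$. Using (2) again, every $z'\in\bar B(z,s\rho/2)$ belongs to $K(z')$. Thus $\bar B(z,s\rho/2)\subset P$, and it suffices to take $s$ proportional to $r$. ∎

*Proof of Proposition 3.2.* Contingent cones are closed, and each value of $K$ is the closure of its interior. So there are $x_0\in P$ and $e\notin\mathcal T(P;x_0)$ with $x_0+e\in\operatorname{int}K(x_0)$. By (2), there is an open ball $U$ centred at $x_0$ such that $x+e\in\operatorname{int}K(x)$ for all $x\in U\cap C$. By Lemma 3.1 c), Theorem 2.3 applies to $P$.

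Suppose that $\langle\nu(p),e\rangle\le0$ for all $p\in\partial^*P\cap U$. By Theorem 2.3 b), the distributional derivative of $\mathbf 1_P$ in the direction $e$ is nonnegative on $U$. Let $x\in U\cap\operatorname{int}P$ and let $s>0$ satisfy $x+se\in U$. All sufficiently fine mollifications of $\mathbf 1_P$ equal $1$ at $x$ and are nondecreasing along $[x,x+se]$. They therefore equal $1$ at $x+se$, and $x+se\in P$ because $P$ is closed. By Lemma 3.1 b), $x_0$ is a limit of interior points of $P$. Hence $x_0+se\in P$ for small $s>0$, contrary to the choice of $e$.

So there is $p\in\partial^*P\cap U$ such that $\nu:=\nu(p)$ satisfies a). If $p$ belonged to $\operatorname{bd}C$, then Theorem 2.3 a) and $P\subset C$ would force any unit outer normal to $C$ at $p$ to be $\nu$. This is impossible, since $p+e\in C$.

To prove b), take $x_k\to p$ and put $r_k:=\|x_k-p\|$. Suppose first that $x_k\in\operatorname{bd}P$ and $|\langle\nu,x_k-p\rangle|>\vartheta r_k$. The ball $B(x_k,\vartheta r_k)$ lies on one side of $p+\nu^\perp$. By Lemma 3.1 b), both $P$ and its complement occupy a fixed fraction of this ball. This contradicts Theorem 2.3 a). Thus $\langle\nu,x-p\rangle=o(\|x-p\|)$ on $\operatorname{bd}P$.

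Suppose next that $x_k\in P$ and $\langle\nu,x_k-p\rangle>\vartheta r_k$. By what has just been shown, $B(x_k,\vartheta r_k/2)$ misses $\operatorname{bd}P$ for large $k$. It is then included in $P$, which again contradicts Theorem 2.3 a). ∎

## 4 Complexity of quasi-optimization

We can now state the main result.

**Theorem 4.1.** *Assume that (H) holds.*

a) *Let $K$ be tangentially reproducible. For all $L,\varepsilon>0$, all $N$ and all $f\in\mathcal F^N_L$, an $\varepsilon$-solution can be found with at most*
$$1+18NL^2D^3/\varepsilon^2$$
*evaluations of $\nabla f$. For fixed $L$ and $\varepsilon$, it can be found in polynomial time whenever $\nabla f$ can be evaluated in polynomial time at rational points.*

b) *Let $K$ fail to be tangentially reproducible. Then there are $L,\varepsilon,c>0$, depending only on $K$, such that:*

- i) *finding an $\varepsilon$-solution for $f\in\mathcal S^N_L$ is PPAD-hard, even if $f$ is an explicit rational polynomial of bounded degree with $O(N)$ monomials;*
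- ii) *for all large $N$, every randomized algorithm that finds an $\varepsilon$-solution for each $f\in\mathcal S_L^N$ with probability at least $2/3$ makes at least $2^{N^c}$ evaluations of $(f,\nabla f)$ in the worst case.*

Some comments on the scope of this statement are in order before the proof.

**Remark 4.1.**

a) The difficulty in b) does not lie in feasibility, since one fixed point of $K$ provides one of $K^N$ for every $N$. The complexity of finding a fixed point of a set-valued contraction given as input is studied in [20]. The difficulty does not lie in local minima either, since for convex $f$ local and global solutions coincide.

b) Compared with [7, Corollary 3.3], the operator is now the gradient of a strongly convex function, and hardness is proved for every map satisfying (H) that is not covered by a).

c) There is no conflict with [16]. The constant $L$ in b) depends on $K$, and the hard objectives do not satisfy the smallness condition of that paper.

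d) Part a) does not use (H), but part b) does. On $C=[0,3]$, take $K(x):=[0,\min\{3,\max\{1,4x-5\}\}]$. Then $P=[0,1]\cup[5/3,3]$, and tangential reproducibility fails at $5/3$. Nevertheless $K(x)=[0,1]$ for $x\in[0,1]$, so it suffices to minimize $f$ over $[0,1]^N$.

### 4.1 The tangentially reproducible case

Here we use the classical projected gradient method on a closed, possibly nonconvex, set (see e.g. [2]).

*Proof of Theorem 4.1 a).* Start in $P^N$. Given $x\in P^N$, let $x^+$ be a nearest point of $P^N$ to $x-\nabla f(x)/(2L)$. It is computed block by block. Comparing $x^+$ with $x$ gives $\langle\nabla f(x),x^+-x\rangle\le-L\|x^+-x\|^2$. Hence
$$f(x^+)\le f(x)-\tfrac L2\|x^+-x\|^2.\tag{4}$$

Put $w:=2L(x-x^+)-\nabla f(x)$. By (1) and Definition 3.1, $w_i\in\mathcal N(K(x_i^+);x_i^+)$ for each $i$. Moreover $\|\nabla f(x^+)+w\|\le3L\|x^+-x\|$. So $x^+$ is an $\varepsilon$-solution as soon as $3LD\|x^+-x\|\le\varepsilon$. By (4), every step that fails this test decreases $f$ by more than $\varepsilon^2/(18LD^2)$. Since $f$ varies by at most $NLD$ on $C^N$, the bound on the number of evaluations follows.

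Now fix $L$ and $\varepsilon$. Choose finite sets $P_k\subset C\cap\mathbb Q^d$ with $\operatorname{haus}(P_k,P)\to0$. We claim that, for some $k$, one has $\operatorname{Res}(x,g)\le\varepsilon$ whenever $\|g\|\le L$ and $x$ is a nearest point of $P_k$ to $x-g/(2L)$. Otherwise a limit of counterexamples would give a pair $(x,g)$ with $\operatorname{Res}(x,g)\ge\varepsilon$ such that $x$ is a nearest point of $P$ to $x-g/(2L)$. But (1) and Definition 3.1 give $\operatorname{Res}(x,g)=0$ for such a pair.

Run the method on $P_k^N$ until $x^+=x$. Inequality (4) still holds, and distinct points of $P_k$ are at least a fixed distance apart. The method therefore stops after $O(N)$ steps, at an $\varepsilon$-solution. ∎

### 4.2 Construction of a switch

Until the end of Section 4, assume that (H) holds and that $K$ is not tangentially reproducible. Fix $p,\nu,e$ as in Proposition 3.2. The first lemma provides an objective that draws all solutions to $p$.

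**Lemma 4.1.** *There are $\theta\in[0,1[$ and a strongly convex function $\varphi:\mathbb R^d\to\mathbb R_+$, positively homogeneous of degree two and with Lipschitz gradient, such that*
$$\forall x\in C,\ \exists y\in K(x):\qquad\varphi(y-p)\le\theta\,\varphi(x-p).$$

*Proof.* Under (H1), take $\varphi=\|\cdot\|^2$ and $\theta=\alpha^2$, and let $y$ be the projection of $p$ onto $K(x)$.

Under (H2), let $\gamma$ be the gauge of $C-p$. It is finite because $p\in\operatorname{int}C$. The centroid map $b$ is continuous with values in $\operatorname{int}C$, so
$$\theta_0:=\max_{z\in C}\gamma(b(z)-p)<1.$$
For $x=p$ take $y=p$. For $x\ne p$, put $s:=\gamma(x-p)\in\,]0,1]$ and $z:=p+(x-p)/s\in C$. By convexity of the graph, $y:=(1-s)p+sb(z)$ lies in $K(x)$, and $\gamma(y-p)\le\theta_0\gamma(x-p)$.

For $\xi>0$, the function
$$\varphi(u):=\xi\|u\|^2+\min_{w}\big\{\gamma(w)^2+\|u-w\|^2/\xi\big\}$$
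is strongly convex, positively homogeneous of degree two, and has a Lipschitz gradient. As $\xi\downarrow0$, it converges uniformly on the unit sphere to $\gamma^2$, which is positive there. Any $\theta\in\,]\theta_0^2,1[$ is thus suitable for small $\xi$. ∎

Fix $\mu,M>0$ such that $\varphi-\mu\|\cdot\|^2$ is convex and
$$\mu\|u\|^2\le\varphi(u)\le M\|u\|^2,\qquad\|\nabla\varphi(u)\|\le M\|u\|.$$
Define
$$R:=\frac{1+\sqrt{M/\mu}}{(1-\theta)\mu},\qquad\beta:=\frac{\langle\nu,e\rangle}{\|e\|},\qquad a:=\frac{\beta}{4M},\qquad r_0:=\min\Big\{\frac\beta2,\frac a{8R}\Big\}.$$
Finally, fix a smooth convex function $h:\mathbb R\to\mathbb R$ with $h'=0$ on $]-\infty,-1/2]$ and $h'=1$ on $[1/2,+\infty[$.

The switch is the objective $\varphi(u)+\eta\,h(t-\langle\nu,u\rangle/\eta)$, where $u$ is a rescaling of $x-p$ and $t=\pm1$ is the input. Changing the input changes this objective by at most $2\eta$. In the next lemma, the essential point is that the output gap $a$ and the admissible perturbation $r_0$ do not depend on $\eta$.

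**Lemma 4.2.** *For every $\eta>0$ there are $\sigma,\varepsilon>0$ with the following property. Let $x\in C$, $u:=(x-p)/\sigma$, $t\in\{-1,1\}$ and $\|r\|\le r_0$, and put*
$$g:=\nabla\varphi(u)-\lambda\nu+r,\qquad\lambda:=h'\big(t-\langle\nu,u\rangle/\eta\big).$$
*If $\operatorname{Res}(x,g)\le\varepsilon$, then*
$$t=1\ \Rightarrow\ \|u\|>a,\qquad\qquad t=-1\ \Rightarrow\ \|u\|<a/4.$$

*Proof.* Apply Proposition 3.2 with $\vartheta=\eta/(4R)$, together with (2). We can choose $\sigma$ so small that, whenever $\|u\|\le2R$,
$$x+e\in K(x),\qquad x\in P\Rightarrow\langle\nu,u\rangle\le\eta/2,\qquad x\in\operatorname{bd}P\Rightarrow\langle\nu,u\rangle\ge-\eta/2.\tag{5}$$

Assume first that $\operatorname{Res}(x,g)=0$, so that $x\in P$. Take $y$ from Lemma 4.1 and set $u':=(y-p)/\sigma$. Then $\varphi(u')\le\theta\varphi(u)$ and $\|u'\|\le\sqrt{M/\mu}\,\|u\|$. By convexity of $\varphi$,
$$0\le\langle g,u'-u\rangle\le-(1-\theta)\mu\|u\|^2+(\lambda+r_0)\big(1+\sqrt{M/\mu}\big)\|u\|.$$
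Consequently
$$\|u\|\le R(\lambda+r_0)\le2R,\tag{6}$$
and (5) applies.

Let $t=1$. By (5), $t-\langle\nu,u\rangle/\eta\ge1/2$, so $\lambda=1$. Since $x+e\in K(x)$, we have $\langle g,e\rangle\ge0$. This gives $M\|u\|\ge\beta-r_0\ge\beta/2$, that is, $\|u\|\ge2a$.

Let $t=-1$. If $\lambda=0$, then (6) gives $\|u\|\le Rr_0\le a/8$. If $\lambda>0$, then $-1-\langle\nu,u\rangle/\eta>-1/2$, that is, $\langle\nu,u\rangle<-\eta/2$. By (5), $x\in\operatorname{int}P$. Lemma 3.1 a) gives $x\in\operatorname{int}K(x)$, and hence $g=0$. Euler's identity now yields
$$2\mu\|u\|^2\le2\varphi(u)=\langle\nabla\varphi(u),u\rangle=\lambda\langle\nu,u\rangle-\langle r,u\rangle\le r_0\|u\|.$$
So again $\|u\|\le r_0/(2\mu)\le Rr_0\le a/8$.

The triples $(x,t,r)$ that violate the conclusion of the lemma form a compact set. We have shown that the continuous function $\operatorname{Res}(x,g)$ is positive on it. Any positive $\varepsilon$ below its minimum there is suitable. ∎

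We now connect $N$ switches. A *$\Lambda$-network* is a family of smooth functions $\tau_1,\dots,\tau_N:(\mathbb R^d)^N\to[-1,1]$ such that, for all $u,\xi\in(\mathbb R^d)^N$ and every index $v$,
$$\sum_w\|\nabla_v\tau_w(u)\|\le\Lambda,\qquad\sum_w\Big(\langle\nabla\tau_w(u),\xi\rangle^2+|\langle\nabla^2\tau_w(u)\xi,\xi\rangle|\Big)\le\Lambda\|\xi\|^2.\tag{7}$$

**Lemma 4.3.** *For every $\Lambda>0$ there are $\eta,\sigma,\varepsilon,L>0$, independent of $N$, with the following property. For every $\Lambda$-network, the function*
$$f(x):=\sigma\sum_{v=1}^N\Big[\varphi(u_v)+\eta\,h\Big(\tau_v(u)-\frac{\langle\nu,u_v\rangle}{\eta}\Big)\Big],\qquad u_v:=\frac{x_v-p}{\sigma},\tag{8}$$
*belongs to $\mathcal S^N_L$, and each $\varepsilon$-solution for $f$ satisfies, for all $v$,*
$$\tau_v(u)=1\ \Rightarrow\ \|u_v\|>a,\qquad\qquad\tau_v(u)=-1\ \Rightarrow\ \|u_v\|<a/4.\tag{9}$$

*Proof.* Put $\eta:=\min\{r_0,\mu\}/\Lambda$ and take $\sigma,\varepsilon$ from Lemma 4.2. Write $s_v:=\tau_v(u)-\langle\nu,u_v\rangle/\eta$ and $\lambda_v:=h'(s_v)\in[0,1]$. Then
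$$\nabla_vf(x)=\nabla\varphi(u_v)-\lambda_v\nu+r_v,\qquad r_v:=\eta\sum_w\lambda_w\nabla_v\tau_w(u).$$
By (7), $\|r_v\|\le r_0$. Hence Lemma 4.2 gives (9). Moreover $\|\nabla_vf\|\le MD/\sigma+2$ on $C^N$.

The second derivative of $u\mapsto\eta\sum_wh(s_w)$ in the direction $\xi$ is
$$\eta\sum_wh''(s_w)\Big(\langle\nabla\tau_w,\xi\rangle-\frac{\langle\nu,\xi_w\rangle}\eta\Big)^2+\eta\sum_w\lambda_w\langle\nabla^2\tau_w\,\xi,\xi\rangle.$$
By (7), it is at least $-\mu\|\xi\|^2$, and at most a multiple of $\|\xi\|^2$ that does not depend on $N$. The function $\sum_v\varphi(u_v)$ is strongly convex with modulus $2\mu$ and has a Lipschitz gradient. So $f$ is strongly convex with modulus $\mu/\sigma$ on the whole space, and the Lipschitz constant of $\nabla f$ is bounded independently of $N$. ∎

### 4.3 Lower bounds

To read the output of a switch, fix smooth functions $\psi_1,\psi_2:\mathbb R^d\to[0,1]$ such that
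$$\psi_1(u)=\begin{cases}0&\text{if }\|u\|\le a/3,\\1&\text{if }\|u\|\ge a/2,\end{cases}\qquad\qquad\psi_2(u)=\begin{cases}0&\text{if }\|u\|\le a/2,\\1&\text{if }\|u\|\ge3a/4.\end{cases}$$

*Proof of Theorem 4.1 b) i).* Take an instance of Pure-Circuit with $N$ nodes, each of which is an input of at most one gate. Attach one block to each node. For a NOR gate with inputs $i,j$ and output $k$, set
$$\tau_k(u):=2(1-\psi_1(u_i))(1-\psi_1(u_j))-1.$$
For a PURIFY gate with input $i$ and outputs $j,k$, set
$$\tau_j(u):=2\psi_1(u_i)-1,\qquad\tau_k(u):=2\psi_2(u_i)-1.$$
Each of these functions involves at most two blocks, and each block enters at most two of them. They therefore form a $\Lambda$-network, with $\Lambda$ depending only on $\psi_1$ and $\psi_2$. Let $f$ be given by (8), and let $x$ be an $\varepsilon$-solution.

Give values to the nodes by any rule with the following properties:

- node $v$ receives $0$ if $\|u_v\|\le a/4$, and receives $0$ only if $\|u_v\|\le a/3$;
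- node $v$ receives $1$ if $\|u_v\|\ge a$, and receives $1$ only if $\|u_v\|\ge3a/4$;
- the remaining nodes receive $\bot$.

Because of the margins, such a rule can be computed from fixed rational approximations of $p$ and $\sigma a$.

If both inputs of a NOR gate are $0$, then $\tau_k=1$. If one of them is $1$, then $\tau_k=-1$. In both cases (9) gives the required output. If the input of a PURIFY gate is $0$, then $\tau_j=\tau_k=-1$, and if it is $1$, then $\tau_j=\tau_k=1$. Whatever the input, either $\|u_i\|\ge a/2$ and $\tau_j=1$, or $\|u_i\|\le a/2$ and $\tau_k=-1$. So all gates are satisfied.

It remains to replace $f$ by a polynomial. Each summand of (8) is one of three fixed functions of at most three blocks, and each block occurs in at most three summands. Convolve $f$ with a product of identical narrow mollifiers, one for each block. This acts on each summand separately. It preserves the modulus of strong convexity and the Lipschitz constant of the gradient, and it changes each $\nabla_vf$ by a uniformly small amount.

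Now approximate the three smoothed functions, in the $C^2$ norm on $C\times C\times C$, by rational polynomials. As each block occurs at most three times, the resulting errors in the block gradients and in the Hessian of the sum are small uniformly in $N$. We obtain a polynomial $\hat f\in\mathcal S^N_{2L}$ with $\|\nabla_v\hat f-\nabla_vf\|\le\varepsilon/(2D)$ on $C^N$. Every $\varepsilon/2$-solution for $\hat f$ is an $\varepsilon$-solution for $f$. The three polynomials depend only on $K$, so $\hat f$ is written down in polynomial time. Theorem 2.1 completes the proof. ∎

*Proof of Theorem 4.1 b) ii).* Let $H$ be as in Theorem 2.2, extended to $\mathbb R^n$ by composition with the projection onto the cube.

*Step 1: smoothing $H$ with few evaluations.* We use diagonally shifted grids, an idea taken from the sampling argument of [9]. Put $s:=\delta/\ell$. For $k=0,\dots,n$, let $c_k(z)$ be a point nearest to $z$ in the grid $s\big(\mathbb Z^n+\frac k{n+1}(1,\dots,1)\big)$.

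Let $\zeta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, vanishing near $\frac12+\mathbb Z$, and equal to $1$ at distance at least $\frac1{3(n+1)}$ from that set. We may take $\zeta'=O(n)$ and $\zeta''=O(n^2)$. Define
$$\omega_k(z):=\prod_{i=1}^n\zeta\Big(\frac{z_i}s-\frac k{n+1}\Big),\qquad\tilde H(z):=\frac{\sum_k\omega_k(z)H(c_k(z))}{\sum_k\omega_k(z)}.$$
For each $i$, the $i$-th factor is less than $1$ for at most one $k$. So some $\omega_k(z)$ equals $1$, and the denominator is at least $1$. Moreover $c_k$ is locally constant near the support of $\omega_k$.

Hence $\tilde H:\mathbb R^n\to[0,1]^n$ is smooth, and its first two derivatives are bounded by a polynomial in $n$ that does not depend on $H$. Its value and derivatives at a point are determined by $n+1$ values of $H$. Since $\|c_k(z)-z\|_\infty\le s/2$, we have $\|\tilde H(z)-H(z)\|_\infty\le\delta/2$.

*Step 2: the network.* Let $m:=\lceil4/\delta\rceil$. Fix a smooth function $\chi:\mathbb R\to[-1,1]$ equal to $-1$ on $]-\infty,-1]$ and to $1$ on $[1,+\infty[$. For $1\le i\le n$ and $1\le j\le m$, put
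$$G_{ij}(z):=\chi\big(m\tilde H_i(z)-j\big).$$
Let $q\ge1$, polynomial in $n$, bound the norms of the gradients and Hessians of these functions. Let $S$ be the least power of two with $S\ge nmq^2$.

For each pair $(i,j)$, take a complete binary tree with $S$ leaves, and attach one block to each of its vertices. Let $z_i(u)$ be the mean of $\psi_1(u_v)$ over the $mS$ leaves $v$ of the trees $(i,1),\dots,(i,m)$. Define
$$\tau_v(u):=\begin{cases}G_{ij}(z(u))&\text{if $v$ is the root of the tree $(i,j)$},\\2\psi_1(u_w)-1&\text{if $v$ has parent $w$.}\end{cases}$$

The functions of the second kind contribute a bounded constant to (7). For the roots, there is $c_1$, depending only on $\psi_1$, such that
$$\|\nabla_vz\|\le\frac{c_1}S,\qquad\|z'(u)\xi\|^2\le\frac{c_1}S\|\xi\|^2,\qquad\|z''(u)(\xi,\xi)\|\le\frac{c_1}S\|\xi\|^2.$$
By the chain rule, the $nm$ roots add at most $3c_1nmq^2/S\le3c_1$ to the constant in (7). We thus have a $\Lambda$-network with $\Lambda$ independent of $n$ and $H$. Its number of blocks, $nm(2S-1)$, is polynomial in $n$.

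*Step 3: decoding.* Let $x$ be an $\varepsilon$-solution for the function (8), and put $z:=z(u)\in[0,1]^n$. Apply (9) along each tree, starting from the root. All leaves of the tree $(i,j)$ have $\psi_1=1$ if $j\le m\tilde H_i(z)-1$, and $\psi_1=0$ if $j\ge m\tilde H_i(z)+1$. Therefore
$$|z_i-\tilde H_i(z)|\le2/m\le\delta/2,$$
and so $\|H(z)-z\|_\infty\le\delta$.

One evaluation of $(f,\nabla f)$ costs $n+1$ evaluations of $H$. By Theorem 2.2, at least $2^{c_0n}/(n+1)$ evaluations of $(f,\nabla f)$ are needed. For a general large $N$, take the largest $n$ for which the network fits, and set $\tau_v\equiv-1$ on the unused blocks. Then $n$ is at least a fixed positive power of $N$, which gives the stated bound. Finally, take the larger $L$ and the smaller $\varepsilon$ from the proofs of i) and ii). ∎

## 5 Applications

### 5.1 Monotone quasi-variational inequalities

Algorithms for QVIs commonly assume, as in [16], that for some $\alpha<1$,
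$$\|\operatorname{proj}_{K(x)}(z)-\operatorname{proj}_{K(x')}(z)\|\le\alpha\|x-x'\|\qquad\forall x,x'\in C,\ z\in\mathbb R^d.\tag{10}$$
Taking $z\in K(x)$ shows that (10) implies (H1). For these maps, and for maps with a convex graph, monotone QVIs turn out to be tractable only when they reduce to a VI.

**Theorem 5.1.** *Assume (H2) or (10). The following statements are equivalent:*

i) *$K$ is tangentially reproducible;*

ii) *$P$ is convex, and $SVI(T,P^N)\subset SQVI(T,K^N)$ for every $N$ and every $T$;*

iii) *there is a nonempty compact convex set $Q\subset C$ such that $SVI(T,Q)\subset SQVI(T,K)$ for every constant $T$.*

*If they hold, and $T$ is monotone and $L$-Lipschitz with $\|T_i\|\le L$ for all $i$, then an $\varepsilon$-solution can be found with a number of evaluations of $T$ polynomial in $N$, $\log L$ and $\log(1/\varepsilon)$. Under (10), the inclusion in ii) is moreover an equality.*

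*If they fail, the lower bounds of Theorem 4.1 b) hold for strongly monotone Lipschitz operators.*

*Proof.* Assume i). Under (H2), $P$ is convex. Under (10), for each $z$ the contraction $x\mapsto\operatorname{proj}_{K(x)}(z)$ has a unique fixed point $x(z)$. This is the only $x\in P$ with $z-x\in\mathcal N(K(x);x)$. By (1) and i), every nearest point of $P$ to $z$ has this property. Nearest points are thus unique, and $P$ is convex by Motzkin's theorem [19, Section 1.2].

In both cases, taking polars in Definition 3.1 gives $\mathcal N(P;x)\subset\mathcal N(K(x);x)$ for $x\in P$. Normal cones of products are products of normal cones, so ii) follows. Under (10), if $x\in P$ and $v\in\mathcal N(K(x);x)$, then $x=x(x+v)=\operatorname{proj}_P(x+v)$. So $v\in\mathcal N(P;x)$, which gives equality in ii).

Clearly ii) implies iii). Assume iii). The choice $T=0$ gives $Q\subset P$, and the other constant operators give $\mathcal N(Q;x)\subset\mathcal N(K(x);x)$ for $x\in Q$. The method of Section 4.1 then works with $Q$ in place of $P$, and it uses $O(N)$ evaluations for fixed $L$ and $\varepsilon$. By Theorem 4.1 b) ii), statement i) must hold.

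Now assume ii), and let $T$ be as in the statement. A monotone continuous VI on a compact convex set has a Minty solution. So [1, Theorem 1.5] provides, with a number of evaluations polynomial in $N$, $\log L$ and $\log(1/\varepsilon')$, a point $x\in P^N$ such that $\langle T(x),x-y\rangle\le\varepsilon'$ for all $y\in P^N$. Put $x^+:=\operatorname{proj}_{P^N}(x-T(x))$ and $w:=x-x^+-T(x)$. Then
$$\|x-x^+\|^2\le\langle T(x),x-x^+\rangle\le\varepsilon',\qquad w\in\mathcal N(P^N;x^+),\qquad\|T(x^+)+w\|\le(1+L)\sqrt{\varepsilon'}.$$
Hence $x^+$ is an $\varepsilon$-solution when $(1+L)D\sqrt{\varepsilon'}\le\varepsilon$.

The last assertion is Theorem 4.1 b) with $T=\nabla f$. ∎

**Remark 5.1.** For linear constraints, the dichotomy can be decided by linear programming. Let $C$ be a polytope and $K(x)=\{y:Ay\le Bx+b\}$, where the system includes the inequalities defining $C$. Then $K$ is tangentially reproducible if and only if, for each facet of $P$, its outer normal is a nonnegative combination of the rows of $A$ whose constraints are active on the whole facet.

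Indeed, at a relative interior point $x$ of the facet, these rows generate $\mathcal N(K(x);x)$, so the condition is necessary. It is also sufficient. Otherwise the point $p$ of Proposition 3.2 would lie, by b), in the relative interior of a facet with normal $\nu$, and a) would give $\nu\notin\mathcal N(K(p);p)$.

### 5.2 Potential games and leader-follower games

Suppose that $K(x)=\prod_{j=1}^JK_j(x^{-j})$ describes the constraints of a group of $J$ players, where $x=(x^1,\dots,x^J)$. Consider $N$ such groups, and let the costs of all players admit a common differentiable convex potential $f$. The generalized Nash equilibria, local or global, are then the elements of $SQVI(\nabla f,K^N)$.

**Corollary 5.1.** *Assume (H). These games fall under Theorem 4.1 a) if*
$$(0,\dots,0,\,y^j-x^j,\,0,\dots,0)\in\mathcal T(P;x)\qquad\forall x\in P,\ \forall j,\ \forall y^j\in K_j(x^{-j}),\tag{11}$$
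*and under Theorem 4.1 b) otherwise.*

*Proof.* Tangential reproducibility clearly implies (11). If it fails, take $p,\nu,e$ from Proposition 3.2. The vector $e$ is a sum of $J$ unilateral deviations allowed at $p$, and one of them has a positive inner product with $\nu$. By Proposition 3.2 b), this deviation is not in $\mathcal T(P;p)$. ∎

Condition (11) says that, to first order, no player can make another player's decision infeasible. Shared constraints have this property, and they are assumed in [17] and in the generalized potential games of [12]. Under (H), the corollary shows that sharing can be relaxed up to (11) and no further.

**Example 5.1.** Let $\alpha\in\,]0,1[$. In each group, player 1 chooses $x^1\in[-1,1]$ and player 2 chooses $x^2\in[-1,\alpha x^1]$. Both (H1) and (H2) hold. At the origin, player 1 may move in the direction $(-1,0)$, which is not tangent to $P$. So computing an approximate equilibrium is PPAD-hard for every $\alpha\in\,]0,1[$, even if all players minimize the same strongly convex polynomial. △

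In the Single-Leader-Local-Multi-Follower games of [4], a feasible point includes a local equilibrium of the followers. If the followers are constrained as above and (11) fails, it is therefore PPAD-hard to find even an approximately feasible point. This remains true when the leader has only one possible decision.

## 6 Conclusions

For contractions and for continuous maps with a convex graph, whose values have nonempty interior, tangential reproducibility is the exact condition under which quasi-optimization is tractable. With it, a linear number of gradient evaluations suffices. Without it, the constraint map can simulate arbitrary Brouwer problems. For maps with a convex graph or satisfying (10), the same condition characterizes both the tractability of monotone QVIs and their reducibility to a VI. In these classes, a reduction of the kind sought in [4, 5] is thus necessary as well as sufficient.

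Two cases are not settled here. The first is that of values with empty interior, where Lemma 3.1 fails. The second is that of monotone operators that are not gradients, when $K$ is a tangentially reproducible contraction with a nonconvex fixed point set, as in Example 3.1.
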